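# The approximation threshold of probabilistic vertex covering with greedy pruning

Claude

*Autonomous unpublished manuscript*

## Table of Contents

1. Introduction
2. The strategy M3 and two preliminary results
3. Bounds for $E(G^{M3}_{\hat C_3})$
4. On the quality of the bounds of theorem 1
5. The exact complexity of PVC3
6. Conclusions

References

A. Proof of expression (3)

B. End of the proof of lemma 3

## Résumé

Nous étudions la couverture de sommets probabiliste sous la stratégie M3 de Murat et Paschos, qui élague la solution a priori jusqu'à la rendre minimale. Lorsque chaque sommet est présent indépendamment avec la même probabilité $p$, le meilleur rapport d'approximation polynomial vaut, si $\mathbf P\ne\mathbf{NP}$, $\kappa_0/\sqrt p$ à une constante additive près, où $\kappa_0=0{,}2737\ldots$ Nous déterminons ce seuil, avec la même précision, pour tout ensemble fini de probabilités rationnelles strictement positives.

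**Mots-clés :** optimisation a priori, approximation, complexité, couverture de sommets

## Abstract

In probabilistic vertex covering, a cover is chosen in advance and the vertices then appear independently. The strategy M3 of Murat and Paschos prunes this cover to a minimal cover of the graph that appears. When all vertices have probability $p$, their bounds on its expected size yield approximation ratio $2/p$. We give a deterministic polynomial algorithm with ratio $\kappa_0/\sqrt p+68$, where $\kappa_0=0.2737\ldots$, even against reoptimization. Unless $\mathbf P=\mathbf{NP}$, no polynomial algorithm has ratio $\kappa_0/\sqrt p-1$. More generally, we determine the threshold up to an absolute additive constant for every finite set of positive rational probabilities. With probabilities in $\{1/2,1\}$, we also prove that evaluating the expected size is $\#\mathbf P$-hard and that the decision problem is $\mathbf{NP}^{\mathbf{PP}}$-complete.

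**Keywords:** a priori optimization, approximation, computational complexity, vertex covering

## 1 Introduction

Let $G=(V,E)$ be a graph in which each vertex $v$ is present, independently of the others, with a rational probability $p_v\in(0,1]$. Let $I$ be the set of present vertices. A vertex cover $C$ of $G$, the *a priori solution*, is selected before $I$ is known. A *modification strategy* M then turns it into a cover $C_I^{M}$ of the induced graph $G[I]$. The quantity to minimize is the *functional*
$$E(G_C^{M})=\sum_{I\subseteq V}\Pr[I]\,|C_I^{M}|.$$
It is at least the cost $E(G^{\rm opt})$ of *reoptimization*, that is, the expected size of a minimum cover of $G[I]$.

A priori optimization originates in routing problems [3]; see [4] for a survey. Murat and Paschos [14] introduced the problem above with three strategies. M1 discards absent vertices, M2 also discards isolated ones, and M3 continues pruning until the cover is minimal. They showed that the optimal solutions $\hat C_1$ and $\hat C_2$ for the first two are minimum-weight covers. For M3, their theorem 3 gives lower and upper bounds on the functional. For a minimal cover $C$, identical probabilities $p$ and maximum degree $\Delta$, it yields
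$$p^2|C|\le E(G_C^{M3})\le p|C|\bigl(1-(1-p)^\Delta\bigr).\tag{1}$$
These bounds can be almost a factor $1/p$ apart. Combined with a 2-approximation for vertex cover, they give ratio $2/p$. We know of no later improvement for M3. The characterization of the functional and the complexity of computing an optimal solution $\hat C_3$ are left open in [14]. We call the problem associated with M3 *PVC3*.

Constant ratios are known in other stochastic models, where one assigns each edge to an endpoint in advance [1, 7] or queries edges [2, 5]. The final cover there is not produced by M3, and theorem 2 shows that no ratio independent of the probabilities is possible for PVC3 on general graphs unless $\mathbf P=\mathbf{NP}$. The hardness that PVC3 inherits from ordinary vertex cover, including that announced in [15], does not exceed a factor 2.

We bound the optimum of PVC3 within a factor that is best possible up to an additive constant. For a finite set $P$ of rationals in $(0,1]$ with smallest element $p$, define
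$$\kappa(P)=\sup\frac{1-\prod_{j=1}^m(1-\pi_je^{-t_j})}{\sqrt{2\sum_{j=1}^m\pi_j/t_j}},\qquad \rho(P)=\frac{\kappa(P)}{\sqrt p},\tag{2}$$
where the supremum is over $m\ge1$, $\pi_j\in P$ and $t_j>0$. Let
$$\kappa_0=\max_{\lambda>0}\frac{1-e^{-\lambda}}{\sqrt{2e\lambda}}=0.2737\ldots$$
Appendix A shows that
$$\kappa_0-p/3\le\kappa(P)\le1/\sqrt{2e}<0.43,\qquad \kappa(\{p\})\le\kappa_0+p/3.\tag{3}$$

For instances with probabilities in $P$, ratio $\rho(P)+67$ is achievable in polynomial time (theorem 1), while ratio $\rho(P)-1/2$ is not unless $\mathbf P=\mathbf{NP}$ (theorem 2). By (3), the threshold for identical probabilities therefore lies between $\kappa_0/\sqrt p-1$ and $\kappa_0/\sqrt p+68$. These estimates are meant for small $p$: our algorithm improves on $2/p$ for all $p\le1/10$, and we claim no improvement for larger $p$. For arbitrary probabilities we also obtain ratio $O(\Delta^{1/3})$. Finally, theorem 3 gives the exact complexity of PVC3, using only the probabilities $1/2$ and $1$.

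Throughout, $G$ has $n$ vertices and at least one edge, $\Gamma(v)$ is the neighborhood of $v$, and $\bar C=V\setminus C$.

## 2 The strategy M3 and two preliminary results

### 2.1 Specification of M3

Strategy M3 starts with the set $C\cap I$ and examines its vertices by increasing degree. It deletes a vertex when all its present neighbors lie in the current set. In [14] isolated vertices are deleted beforehand, which gives the same output.

Our results hold whether degrees are measured in $G$ or in $G[I]$, and with any deterministic polynomial-time rule for ties. They also hold whether or not a priori solutions are required to be minimal covers. Put $J=I\setminus C_I^{M3}$.

**Lemma 1.** *The set $J$ is independent and contains $\bar C\cap I$. Every $v\in I\setminus J$ has a neighbor in $J$ that belongs to $\bar C$ or is examined before $v$.*

**Proof.** Deletions preserve the property of being a cover. A vertex is kept only if, when it is examined, some present neighbor is outside the current set. Such a neighbor is in $\bar C$ or was deleted earlier. ■

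We call such a neighbor a *blocker* of $v$. Let $m(I)$ be the number of edges of $G[I]$, and let $\bar m=\sum_{uv\in E}p_up_v$ be its expectation. The edges from kept vertices to their blockers are distinct, so $|C_I^{M3}|\le m(I)$. Every cover of $G[I]$ has at least $m(I)/\Delta$ vertices. Hence
$$E(G_C^{M3})\le\bar m\le\Delta\,E(G^{\rm opt}).\tag{4}$$

### 2.2 The solutions $\hat C_1$ and $\hat C_2$ under M3

Minimum covers perform well in the simulations of [14]. In the worst case, however, they lose the whole factor allowed by (1), so a different a priori solution is needed.

**Proposition 1.** *For each identical probability $p$, both $E(G^{M3}_{\hat C_1})/E(G^{M3}_{\hat C_3})$ and $E(G^{M3}_{\hat C_2})/E(G^{M3}_{\hat C_3})$ can exceed any number smaller than $1/p$.*

**Proof.** Take a matching $u_1v_1,\dots,u_Nv_N$ and two further sets $A,A'$ of $h$ vertices each, with $N>h/p$ even. Join $A$ to every $v_i$ and $A'$ to every $u_i$.

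By theorems 1 and 2 of [14], $\hat C_1$ and $\hat C_2$ are minimum-weight covers for the weights $p$ and $p(1-(1-p)^{|\Gamma(v)|})$, respectively. A cover contains at least $N$ matching vertices, and it contains $A$ or $A'$ unless it contains all $2N$. Thus, up to symmetry, both solutions equal $A'\cup\{v_1,\dots,v_N\}$. A present $v_i$ is kept whenever $A$ meets $I$, so this cover costs at least $pN(1-(1-p)^h)$.

Now take the minimal cover $A\cup A'\cup\{u_i:i\le N/2\}\cup\{v_i:i>N/2\}$. The set $J$ can meet $A$ only if $N/2$ specified vertices are all absent, and likewise for $A'$. The cost is therefore at most $2h+N(p^2+(1-p)^{N/2})$. Let $N$, and then $h$, tend to infinity. ■

## 3 Bounds for $E(G^{M3}_{\hat C_3})$

**Theorem 1.** *There is a deterministic polynomial algorithm, independent of $P$, that computes for every instance with probabilities in $P$ a minimal cover $C$ and a rational $B$ such that*
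$$\frac{B}{\rho(P)+67}\le E(G^{\rm opt})\le E(G^{M3}_{\hat C_3})\le E(G_C^{M3})\le B.$$

M3 performs badly when it deletes a vertex and thereby forces many neighbors to stay. We identify the vertices that may cause this, and spread $\bar C$ over their neighborhoods so that they are seldom deleted.

Write $\rho=\rho(P)$. The construction has an integer parameter $R\ge2$, and we set $\theta=2/R\le1$. The analysis assumes
$$R\ge\rho+2+\frac4{pR^2}.\tag{5}$$

### 3.1 Building the upper bound

For edge weights $y_{uv}\in[0,1]$, define the *load* $\ell_v=\sum_{u\in\Gamma(v)}p_uy_{uv}$. Start from $y=0$ and visit each edge once, raising its weight as far as possible while keeping all loads at most $\theta$. This takes polynomial time: the numbers $p_up_vy_{uv}$ arise from the numbers $p_up_v$ and $\theta p_v$ by subtractions and minima. Capped fractional matchings of this kind are used for random edges in [2, 7].

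Let $H=\{v:\ell_v=\theta\}$ and $L=V\setminus H$. Every edge inside $L$ has weight 1. If $d_v$ denotes the degree of $v\in L$ in $G[L]$, then
$$pd_v\le\sum_{u\in\Gamma(v)\cap L}p_u\le\ell_v\le\theta.\tag{6}$$

For $v\in L$, write $H_v=\Gamma(v)\cap H$. For an independent set $S\subseteq L$, put
$$F_v(S)=1-\prod_{a\in H_v}\Bigl(1-p_a\prod_{u\in\Gamma(a)\cap S}(1-p_u)\Bigr),$$
$$U(S)=\sum_{a\in H}p_a+\sum_{v\in L}p_v\min\{1,\ell_v+F_v(S)\}.$$

**Lemma 2.** *Every cover $C$ disjoint from $S$ satisfies $E(G_C^{M3})\le U(S)$.*

**Proof.** A vertex $a\in H$ contributes at most $p_a$, and the vertices of $S$ contribute nothing. Fix $v\in L\setminus S$ and condition on $v\in I$. If $v$ is kept, it has a neighbor in $J$. By (6), the probability that it has one in $L$ is at most $\ell_v$.

If $a\in H_v$ belongs to $J$, then by lemma 1 the event
$$\mathcal D_a=\{a\in I,\ \Gamma(a)\cap S\cap I=\emptyset\}$$
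occurs. These events do not depend on the presence of $v$. Their complements are decreasing in the independent variables $1_{\{a\in I\}}$, $a\in H$, and $1_{\{u\notin I\}}$, $u\in S$. Harris's inequality [9] states that the probability of an intersection of decreasing events under a product measure is at least the product of their probabilities. Hence $\Pr[\bigcup_{a\in H_v}\mathcal D_a]\le F_v(S)$. ■

### 3.2 Choosing the a priori solution

For $v\in L$ and $a\in H$, set
$$k_v=d_v+1,\qquad t_a=\sum_{u\in\Gamma(a)\cap L}\frac{p_u}{k_u},\qquad Y_a=\sum_{u\in\Gamma(a)\cap S}p_u.$$

**Lemma 3.** *One can compute in polynomial time a distribution on at most $n^2+1$ independent sets $S\subseteq L$ under which $\mathbb EY_a=t_a$ and $\operatorname{Var}Y_a\le\theta t_a$ for all $a\in H$.*

**Proof.** We begin with the classical random-order construction for the Caro–Wei bound [6, 17]. Order $L$ uniformly at random, and let $S$ consist of the vertices that precede all their neighbors in $L$. With $\xi_u=1_{\{u\in S\}}$, we have $\mathbb E\xi_u=1/k_u$, so $\mathbb EY_a=t_a$.

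Let $c_{uv}=|\Gamma(u)\cap\Gamma(v)\cap L|$. If $u,v$ are distinct and nonadjacent, then
$$\mathbb E[\xi_u\xi_v]=\frac1{k_u+k_v-c_{uv}}\Bigl(\frac1{k_u}+\frac1{k_v}\Bigr).\tag{7}$$
Indeed, one of them must come first in the union of their closed neighborhoods, and the other must come first in its own. Therefore
$$\operatorname{Cov}(\xi_u,\xi_v)=\frac{c_{uv}}{k_uk_v(k_u+k_v-c_{uv})}\le\frac{c_{uv}}{k_u^2}.$$
The bound $c_{uv}/k_u^2$ also holds for adjacent vertices, whose covariance is negative, and for $u=v$, where it is an equality. By (6),
$$\sum_{v\in L}p_vc_{uv}=\sum_{w\in\Gamma(u)\cap L}\ \sum_{v\in\Gamma(w)\cap L}p_v\le d_u\theta.$$
Thus $\operatorname{Var}Y_a\le\sum_{u\in\Gamma(a)\cap L}p_ud_u\theta/k_u^2\le\theta t_a$.

Appendix B reduces the support while preserving all first and second moments of the $\xi_u$. ■

In the rest of section 3, $\mathbb E$ refers to this distribution. For $v\in L$ and $a\in H_v$, define
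$$z^0_{av}=\min\Bigl\{\frac1R,\frac1{k_vt_a}\Bigr\}.$$

**Lemma 4.** *Under (5), every $v\in L$ satisfies*
$$\mathbb EF_v(S)\le\frac{\rho\ell_v}2+R\sum_{a\in H_v}p_az^0_{av}.$$

**Proof.** Set $\gamma=(\rho+1)/k_v$ and $g(s)=\min\{1,\gamma/s\}$, with $g(0)=1$. We first show that every $S$ satisfies
$$F_v(S)\le\frac{\rho\ell_v}2+\sum_{a\in H_v}p_a\,g(Y_a).\tag{8}$$
We have $F_v(S)\le1-\prod_{a\in H_v}(1-p_ae^{-Y_a})$. If $\gamma\ge1$, then $e^{-s}\le g(s)$, and (8) follows from the union bound.

If $\gamma<1$, then $d_v>\rho$ and hence $\rho/d_v\le\gamma$. Let $T=\sum p_a/Y_a$, summed over the $a\in H_v$ with $Y_a>\gamma$. Apply (2) to these vertices and the union bound to the others:
$$F_v(S)\le\rho\sqrt{2pT}+\sum_{a\in H_v:\,Y_a\le\gamma}p_a.$$
The arithmetic–geometric mean inequality and (6) give
$$\rho\sqrt{2pT}\le\rho\Bigl(\frac{pd_v}2+\frac T{d_v}\Bigr)\le\frac{\rho\ell_v}2+\gamma T.$$
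This proves (8).

Next, for $t>\gamma$ and $s\ge0$,
$$g(s)\le\frac{\gamma(2t-s)+(s-t)^2}{t^2}.$$
The right side minus the left side equals $(1-\gamma/s)(s-t)^2/t^2$ when $s\ge\gamma$, and $(\gamma-s)(2t-s)/t^2$ when $s<\gamma$. Both are nonnegative. Taking $t=t_a$ and using lemma 3, we obtain
$$\mathbb Eg(Y_a)\le\min\{1,(\gamma+\theta)/t_a\}.$$
This inequality is also true, trivially, when $t_a\le\gamma$. Finally, (5) and (6) give
$$(\gamma+\theta)k_v\le\rho+1+\theta+\theta^2/p\le R.$$
So $\mathbb Eg(Y_a)\le Rz^0_{av}$, and taking expectations in (8) completes the proof. ■

### 3.3 Building the lower bound

For nonnegative edge weights $x,x'$, define
$$W(x)=\sum_{uv\in E}p_up_vx_{uv},\qquad\Lambda_v(x)=\sum_{u\in\Gamma(v)}p_ux_{uv},$$
and the symmetric bilinear form
$$\begin{aligned}Q(x,x')&=\sum_{uv\in E}p_up_vx_{uv}x'_{uv}+\sum_{v\in V}p_v\Lambda_v(x)\Lambda_v(x')\\&=\sum_{uv\in E}p_up_vx_{uv}\bigl(x'_{uv}+\Lambda_u(x')+\Lambda_v(x')\bigr).\end{aligned}\tag{9}$$
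The next bound is in the spirit of the quadratic program of Motzkin and Straus [13].

**Lemma 5.** *If $Q(x,x)\le cW(x)$ with $c>0$, then $W(x)\le c\,E(G^{\rm opt})$.*

**Proof.** Let $K$ be a minimum cover of $G[I]$. Assign each edge of $G[I]$ to one endpoint in $K$, and let $s_v$ be the total weight assigned to $v$. Then $|K|\ge\sum_{v\in K}(2s_v-s_v^2)$. The expectation of $\sum s_v$ is $W(x)$. Since each edge is assigned only once,
$$\sum_{v\in K}s_v^2\le\sum_{uv\in E(G[I])}x_{uv}^2+\sum_{v\in I}\ \sum_{\substack{u,w\in\Gamma(v)\cap I\\u\ne w}}x_{uv}x_{wv}.$$
The right side has expectation at most $Q(x,x)$. Thus $E(G^{\rm opt})\ge2W(x)-Q(x,x)$ for every $x\ge0$. Apply this to $x/c$. ■

### 3.4 Proof of theorem 1

Assume (5). For each $v\in L$, multiply the numbers $z^0_{av}$ by a common factor at most 1, obtaining numbers $z_{av}$ with
$$\Lambda_v(z)=\min\Bigl\{\frac1R,\sum_{a\in H_v}p_az^0_{av}\Bigr\}.$$
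Set $z=0$ on all other edges. Lemma 4 and $\rho+2\le R$ give
$$\mathbb E\min\{1,\ell_v+F_v(S)\}\le R\bigl(\ell_v/2+\Lambda_v(z)\bigr).$$
For $a\in H$ we have $1=R\ell_a/2$. Multiplying by the vertex probabilities and summing, we get
$$\mathbb EU(S)\le R\,\bigl(W(y)+W(z)\bigr).\tag{10}$$

All weights $y_{uv}$ are at most 1, and $\Lambda_v(y)=\ell_v\le\theta$ everywhere. For $v\in L$ and $a\in H_v$,
$$z_{av}\le\frac\theta2,\qquad\Lambda_v(z)\le\frac\theta2,\qquad\Lambda_a(z)\le\sum_{u\in\Gamma(a)\cap L}\frac{p_u}{k_ut_a}=1.$$
Substitution in (9) yields
$$Q(y,y)\le(1+2\theta)W(y),\quad Q(z,z)\le(1+\theta)W(z),\quad Q(z,y)\le\tfrac\theta2W(y)+2\theta W(z).$$
Hence $Q(y+z,y+z)\le(1+5\theta)W(y+z)$. By (10) and lemma 5, some set $S$ in the list of lemma 3 satisfies
$$U(S)\le R(1+5\theta)E(G^{\rm opt})=(R+10)\,E(G^{\rm opt}).\tag{11}$$

The algorithm tries all useful values of $R$, so it need not know $\rho$.

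```
BEGIN (*APRIORI(G)*)
  FOR R ← 2 TO n DO
    compute y, H, L and the list of lemma 3;
    compute U(S) for every S in the list;
  OD
  let U* be the smallest value found, attained by S*;
  extend S* to a maximal independent set S' of G;
  OUTPUT C ← V \ S' and B ← min{U*, expected number of edges};
END.
```

It runs in polynomial time, and $C$ is a minimal cover. Lemma 2 and (4) give $E(G_C^{M3})\le B$. For every integer $R$ satisfying (5), we have $B\le(R+10)E(G^{\rm opt})$: use (11) if $R\le n$, and (4) if $R>n$.

Take $R=\lceil\rho\rceil+56$. By (3), $R\sqrt p\ge\kappa(P)+56\sqrt p\ge\kappa_0$. Thus $4/(pR^2)\le4/\kappa_0^2<54$, and (5) holds. Since $R+10\le\rho+67$, the theorem follows. ■

The value $R=\lceil\rho+2+(4/p)^{1/3}\rceil$ also satisfies (5). The same algorithm therefore has ratio at most $\rho+13+(4/p)^{1/3}$, which is less than $2/p$ for $p\le1/10$.

### 3.5 A bound independent of the probabilities

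**Proposition 2.** *For arbitrary probabilities, one can compute in polynomial time a minimal cover $C$ with*
$$E(G_C^{M3})\le\bigl(2\lceil\Delta^{1/3}\rceil+22\bigr)E(G^{\rm opt}).$$

**Proof.** In this proof, set $\rho=\lceil\Delta^{1/3}\rceil$, $p=\rho^{-2}$ and $R=\rho+6$. Then (5) holds, and $\kappa(P)\le1=\rho\sqrt p$ for every $P$.

Construct $y,H,L$ as before, and let $L_1=\{v\in L:p_v\ge p\}$. Define $d_v,k_v,t_a$ and the distribution of $S$ using $L_1$ in place of $L$. Expression (6) and lemma 3 hold for $L_1$. So does lemma 4, whose proof uses only these facts, (5) and $\kappa(P)\le\rho\sqrt p$.

For $v\in L\setminus L_1$, the conclusion of lemma 4 holds with $z^0_{av}=1/R$, because $F_v(S)\le\sum_{a\in H_v}p_a$. In section 3.4, the only estimate that changes is $\Lambda_a(z)\le1+\Delta p/R\le2$. Thus $1+5\theta$ becomes $2+5\theta$, and the ratio in (11) becomes $2R+10$. ■

## 4 On the quality of the bounds of theorem 1

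**Theorem 2.** *Fix a finite set $P$ of rationals in $(0,1]$ and a number $\alpha$ with $1\le\alpha\le\rho(P)-1/2$. Consider the instances with probabilities in $P$.*

*(i) Unless $\mathbf P=\mathbf{NP}$, no polynomial algorithm always finds a cover $C$ with $E(G_C^{M3})\le\alpha E(G^{M3}_{\hat C_3})$, and none always finds a number $B$ with $B/\alpha\le E(G^{M3}_{\hat C_3})\le B$.*

*(ii) Some instances satisfy $E(G^{M3}_{\hat C_3})>\alpha E(G^{\rm opt})$.*

The proof occupies this section. We make M3 check a truth assignment encoded in $C$, and we make a failed check expensive. The idea of simulating logic by a greedy independent set is familiar from the $\mathbf P$-completeness of the lexicographically first maximal clique [8].

### 4.1 The parameters

The hypothesis gives $\sqrt p\le2\kappa(P)/3$. By (3), $p<1$ and $2p\rho(P)\le4\kappa(P)^2/3\le2/(3e)$.

Choose a family $(\pi_j,t_j)_{j\le m}$ in (2) such that
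$$F=1-\prod_j(1-\pi_je^{-t_j})\quad\text{and}\quad T=\sum_j\pi_j/t_j$$
satisfy $F/\sqrt{2Tp}>\rho(P)-1/20$. Since $e^{-t}\le1/(et)$, we have $F\le T/e$. Set
$$r_j=\lceil t_j(1-p)/p\rceil,\qquad d=\lceil\sqrt{2T/p}\,\rceil.$$
Using $1-p\ge e^{-p/(1-p)}$, we get
$$(1-p)^{r_j-1}\ge e^{-t_j},\qquad\sum_j\frac{\pi_j}{r_j}\le\frac{pT}{1-p}.\tag{12}$$

Define
$$c_{\rm low}=\frac{pT}{1-p}+p^2\binom{d+1}2,\qquad c_{\rm high}=(1-p)pdF.$$
As $T/d+p(d+1)/2\le\sqrt{2Tp}+p$,
$$\frac{c_{\rm high}}{c_{\rm low}}\ge\frac{(1-p)^2F}{\sqrt{2Tp}+p}\ge\frac F{\sqrt{2Tp}}-\frac F{2T}-2p\rho(P)>\rho(P)-\frac1{20}-\frac7{6e}>\alpha.\tag{13}$$
All these parameters depend only on $P$.

### 4.2 Building the instance

Let $\varphi$ be a formula in conjunctive normal form. Let $s$ exceed twice its number of variables plus its number of clauses. Asymptotic notation refers to $s\to\infty$ and is uniform in $\varphi$ and $C$. To *join* two sets is to add all edges between them. Vertices have probability $p$ unless stated otherwise.

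**Blocks.** A block has a *point clique* $K_g$ of $d+1$ vertices for each point $g$ of the grid $\prod_j\{1,\dots,r_j\}$. For each $j$ and each grid line in direction $j$, it has a *line vertex* of probability $\pi_j$, joined to the $r_j$ cliques on that line.

**Verifiers.** A verifier has an independent set of $s$ vertices for each literal, another for each clause, and a clique $Z$ of $s$ vertices. The sets of opposite literals are joined. Each clause set is joined to the sets of its literals and to $Z$.

**Units.** A unit consists of one verifier and $s^3$ blocks, with $Z$ joined to all line vertices of these blocks. Let $\nu$ be its order.

**The graph.** Take $\nu^3$ disjoint units and three independent *padding sets* $D_1,D_2,D_3$ of $\nu^2$ vertices each. Join all literal sets and all cliques $Z$ to $D_1$, all line vertices to $D_1\cup D_2$, and all point cliques to $D_1\cup D_2\cup D_3$.

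The resulting graph $G$ has size polynomial in $s$. If $N$ is its number of point cliques, then $n=O(N)$, and the verifiers and padding sets have $o(N)$ vertices in total.

Call a unit *regular* for $I$ if:

- each of its literal sets, each of its clause sets and its clique $Z$ meets $I$;
- each $D_i$ has at least $\nu$ present vertices;
- the point cliques of $G$ have at least $4\nu^2$ present vertices in total.

By a union bound and Chebyshev's inequality, a given unit is regular with probability $1-o(1)$.

A vertex has fewer than $\nu$ neighbors inside its own unit. For a regular unit, the padding therefore makes degrees increase strictly, both in $G$ and in $G[I]$, along the following classes:
$$\text{clause sets}\ \prec\ \text{literal sets and }Z\ \prec\ \text{line vertices}\ \prec\ \text{point cliques}\ \prec\ \text{padding}.\tag{14}$$

In any unit, the literals whose sets meet $\bar C$ are consistent, since $\bar C$ is independent. Say that $C$ *solves* $\varphi$ if, in at least one unit, these literals satisfy every clause. This can be checked in polynomial time.

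### 4.3 Bounds for the functional on this instance

**Lemma 6.** *We always have $E(G^{\rm opt})\le(c_{\rm low}+o(1))N$. If $\varphi$ is satisfiable, some minimal cover $C$ has $E(G_C^{M3})\le(c_{\rm low}+o(1))N$.*

**Proof.** Delete from $I$ one vertex of each point clique that meets $I$. The remainder covers $G[I]$. Each point clique contributes at most its number of present edges, whose expectation is $p^2\binom{d+1}2$. Line vertices contribute $N\sum_j\pi_j/r_j$ in expectation, and all other vertices contribute $o(N)$. By (12), the first claim follows.

Now fix a satisfying assignment. Let $\bar C$ consist of all sets of true literals, one vertex of each clique $Z$, and one vertex of each point clique. This is a maximal independent set.

In a regular unit, $J$ meets every set of a true literal, so it contains no clause vertex. The line and padding vertices belong to $C$ and come after $Z$ in (14). Thus a present vertex of $Z$ can have a blocker only in $Z$, and $J$ meets $Z$. Consequently $J$ contains no line vertex of the unit.

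A present vertex of a point clique can then have a blocker only in that clique. So $J$ meets every point clique of the unit that meets $I$, and the preceding count applies. Units that are not regular contribute $o(N)$ in expectation. ■

**Lemma 7.** *If $C$ does not solve $\varphi$, then $E(G_C^{M3})\ge(c_{\rm high}-o(1))N$.*

**Proof.** Fix a point clique $K_g$ and a vertex $v\in K_g\cap C$. Within its block and unit, consider three events:

1. $v$ is present.
2. No vertex of $Z\cap\bar C$ is present.
3. For some line through $g$, the line vertex $a$ is present, and no vertex of $\bar C$ in the other cliques of that line is present.

Every clique contains at most one vertex of $\bar C$, and lines in different directions through $g$ meet only at $g$. By independence and (12), the three events hold together with probability at least
$$p(1-p)\Bigl(1-\prod_j\bigl(1-\pi_j(1-p)^{r_j-1}\bigr)\Bigr)\ge p(1-p)F.$$

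Suppose that they hold and that the unit is regular. We claim that $v$ is kept. Assume instead that $v\in J$. Then $J$ contains neither $a$, nor any padding vertex, nor any other vertex of $K_g$.

Consider a blocker of $a$. If it lay in a point clique, it would belong to $\bar C$ by (14). Event 3 excludes this outside $K_g$, and $v\in C$ excludes it inside $K_g$. So the blocker lies in $Z$, and $J$ contains no clause vertex of the unit.

Each clause set has a present vertex, which must therefore have a blocker. By (14), that blocker belongs to $\bar C$. By event 2 it is not in $Z$, so it lies in the set of a literal of the clause. Thus $C$ solves $\varphi$, a contradiction.

Hence $v$ is kept with probability at least $p(1-p)F-o(1)$. Each point clique has at least $d$ vertices in $C$, and summation proves the lemma. ■

**Proof of theorem 2.** By (13), once $s$ exceeds a constant, the bound of lemma 7 is more than $\alpha$ times that of lemma 6.

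If $\varphi$ is satisfiable, every $\alpha$-approximate cover therefore solves $\varphi$. If it is not, no cover does. So an $\alpha$-approximation algorithm decides satisfiability. The optimal values in the two cases differ by a factor greater than $\alpha$, so a number $B$ as in (i) also decides it. For (ii), take an unsatisfiable formula and combine the two lemmas. ■

## 5 The exact complexity of PVC3

The decision version of PVC3 asks whether some cover has functional at most a given rational. We use two known results.

- Counting the satisfying assignments of a formula in conjunctive normal form is $\#\mathbf P$-complete [16].
- E-MAJSAT is $\mathbf{NP}^{\mathbf{PP}}$-complete [12]. It asks, for a Boolean formula $\psi(x,w)$, whether some assignment of $x$ makes $\psi$ true for a majority of the assignments of $w$.

**Theorem 3.** *The decision version of PVC3 is $\mathbf{NP}^{\mathbf{PP}}$-complete. Computing $E(G_C^{M3})$ is $\#\mathbf P$-hard, even when $C$ is a minimum cover. Both statements hold with all probabilities in $\{1/2,1\}$.*

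**Proof.** After multiplication by the product of the denominators of the probabilities, $E(G_C^{M3})$ is a $\#\mathbf P$ function of the instance and $C$. Guessing $C$ and using $\mathbf P^{\#\mathbf P}=\mathbf P^{\mathbf{PP}}$ proves membership.

For hardness, let $\varphi(x_1,\dots,x_k,y_1,\dots,y_m)$ be in conjunctive normal form. Write $\#(x)$ for the number of assignments $y$ satisfying $\varphi(x,y)$. Build a *core* with the following vertices, numbered $1,\dots,\nu$ in the order listed:

- $m+4$ *test vertices*, of probability $1/2$;
- the literals $x_i,\bar x_i$, of probability 1;
- the literals $y_j$, of probability $1/2$;
- the literals $\bar y_j$, of probability 1;
- one vertex per clause, of probability 1.

Opposite literals are adjacent. The clause vertices form a clique, and each is adjacent to its literals. The test vertices are joined to all $\bar y_j$ and to all clause vertices.

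Give the $i$-th core vertex $i\nu$ new neighbors, called *pads*, and give each pad $\nu+2$ private leaves. Pads and leaves have probability 1. The degree of the $i$-th core vertex, if present, now lies in $[i\nu,(i+1)\nu)$, so M3 respects the numbering.

Let $f$ be the total number of leaves. We have $E(G_C^{M3})=\sum_vp_v-\mathbb E|J|$, with expectation over $I$. There are three cases.

*Case 1: $\bar C$ contains a pad.* That pad and its leaves contribute only one vertex to $J$. Hence $|J|\le f-(\nu+1)+\nu<f$.

In the remaining cases no pad is in $\bar C$. No leaf can then have a blocker, so $J$ contains all leaves and no pad.

*Case 2: $\bar C$ contains a clause vertex or some $\bar y_j$.* Then $J$ contains no test vertex, and $|J|\le f+k+m+1$.

*Case 3: neither case applies.* By lemma 1, $J$ contains all present test vertices and all present $y_j$. It contains exactly one of $x_i,\bar x_i$: the one in $\bar C$ if there is one, and otherwise the earlier one. This defines an assignment $x$ depending only on $C$.

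If a test vertex is present, $J$ contains no further core vertex. If none is present, then $\bar y_j\in J$ exactly when $y_j$ is absent, so $J$ encodes a uniformly random assignment $y$. It then contains one clause vertex if $\varphi(x,y)$ is false, and none otherwise. Consequently,
$$\mathbb E|J|=f+k+m+2+2^{-m-4}\Bigl(\frac m2+1-\frac{\#(x)}{2^m}\Bigr).\tag{15}$$

This exceeds the values in cases 1 and 2. Every assignment $x$ occurs in case 3: let $\bar C$ consist of the leaves, the test vertices, the $y_j$ and the $x$-literals true under $x$. This independent set is maximum. Indeed, it is maximum within each pad's star, within each pair of opposite literals, and within the set of test and clause vertices, and these sets partition $V$.

By (15), the optimal functional is an explicit increasing affine function of $\min_x\#(x)$. Taking $k=0$ proves $\#\mathbf P$-hardness.

Finally, given an instance $\psi(x,w)$ of E-MAJSAT, encode $\neg\psi$ in conjunctive normal form with one auxiliary variable per gate, constrained to equal the value of that gate. Let $y$ comprise $w$ and these variables. Then $\#(x)$ counts the assignments $w$ falsifying $\psi(x,w)$. So E-MAJSAT becomes a threshold question on $\min_x\#(x)$, and hence on the optimal functional. ■

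In particular, unless $\mathbf P=\mathbf P^{\#\mathbf P}$, M3 has no polynomially computable expression like those found for M1 and M2 in [14]. For a given cover, the functional can nevertheless be estimated by the sampling method of Karp and Luby [10].

**Proposition 3.** *For any instance, cover $C$ and $\varepsilon>0$, the value $E(G_C^{M3})$ can be estimated within relative error $\varepsilon$, with probability at least $3/4$, from $\lceil4\Delta/\varepsilon^2\rceil$ runs of M3.*

**Proof.** Choose an edge $uv$ with probability $p_up_v/\bar m$, declare its endpoints present, and sample the other vertices as usual. A set $I$ is obtained with probability $\Pr[I]m(I)/\bar m$. Thus $\bar m|C_I^{M3}|/m(I)$ has mean $\mu=E(G_C^{M3})$. It is at most $\bar m$, and $\bar m\le\Delta\mu$ by (4), so its variance is at most $\Delta\mu^2$. Average independent samples and apply Chebyshev's inequality. ■

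## 6 Conclusions

For probabilities in a finite set $P$, the number $\rho(P)$ determines two quantities up to an absolute additive constant. One is the worst loss of the optimal a priori solution against reoptimization. The other, if $\mathbf P\ne\mathbf{NP}$, is the best polynomial approximation ratio for PVC3. For identical probabilities both are $\kappa_0/\sqrt p+O(1)$. The leading constant does depend on $P$: if $1\in P$, the choice $m=1$, $\pi_1=1$, $t_1=1/2$ in (2) gives $\kappa(P)>0.30$.

Three questions remain. Our additive constants are too large to locate the threshold when $p$ is not small. We have not shown that the exponent $1/3$ in proposition 2 is optimal. Finally, theorem 3 uses two probability values, and we have not proved it for identical probabilities.

## A Proof of expression (3)

For a family in (2), let $F$ be the numerator, $T=\sum_j\pi_j/t_j$ and $\lambda=\sum_j\pi_je^{-t_j}$. Since $e^{-t}\le1/(et)$, we have $\lambda\le T/e$. Hence $F\le\min\{1,\lambda\}\le\sqrt{T/e}$, which gives $\kappa(P)\le1/\sqrt{2e}$.

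The maximum defining $\kappa_0$ is attained at the positive root $\lambda_0=1.2564\ldots$ of $e^\lambda=1+2\lambda$. Take $m=\lceil e\lambda_0/p\rceil$, $\pi_j=p$ and $t_j=1$. Then $F\ge1-e^{-\lambda_0}$ and $T\le e\lambda_0(1+p)$. Therefore
$$\kappa(P)\ge\frac{\kappa_0}{\sqrt{1+p}}\ge\kappa_0-\frac p3.$$

Now let $P=\{p\}$. If $p>1/2$, then $\kappa_0+p/3>0.43$ and the last inequality of (3) follows. If $p\le1/2$, use $1-x\ge e^{-x/(1-p)}$ for $0\le x\le p$, together with $(1-p)^{-1/2}\le1+p$:
$$F\le1-e^{-\lambda/(1-p)}\le\kappa_0\sqrt{\frac{2e\lambda}{1-p}}\le\kappa_0(1+p)\sqrt{2T}.$$
As $\kappa_0<1/3$, this completes the proof. ■

## B End of the proof of lemma 3

We follow the support-reduction method of Koller and Megiddo [11]. For an initial segment $\sigma$ of the random order of $L$, let
$$\mu(\sigma)=\bigl(\mathbb E[\xi_u\xi_v\mid\sigma]\bigr)_{u,v\in L}.$$
The diagonal entries are the first moments.

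This vector is computable in polynomial time, and its entries have $O(\log n)$ bits. Indeed, if $u$ or one of its neighbors occurs in $\sigma$, then $\xi_u$ is determined. The closed neighborhoods of all other vertices avoid $\sigma$, so their joint distribution is unchanged. Their moments are $1/k_u$ on the diagonal, zero for adjacent pairs, and given by (7) otherwise.

Suppose that $\mu(\emptyset)$ is a convex combination of the vectors of at most $n^2+1$ segments of length $i<|L|$. This holds for $i=0$. Each $\mu(\sigma)$ is the average of the vectors of the one-vertex extensions of $\sigma$. So the system
$$\sum_{\sigma'}w_{\sigma'}\mu(\sigma')=\mu(\emptyset),\qquad\sum_{\sigma'}w_{\sigma'}=1,\qquad w\ge0,$$
indexed by all extensions of the current segments, is feasible. It has polynomial size and at most $n^2+1$ equations. Linear programming finds a basic feasible solution in polynomial time, and this solution has at most $n^2+1$ nonzero entries. Retain the corresponding segments.

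After $|L|$ steps, the retained segments are complete orders. Their independent sets, weighted by $w$, have the original first and second moments. ■
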